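# On Redundant Intermediate Marginals in Martingale Optimal Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an intermediate marginal *redundant* if prescribing it improves the model-independent price bounds of no derivative written on the two surrounding maturities. Sester observed that mixtures of the two outer marginals are redundant. We ask whether there are other redundant marginals, and show that the answer depends on the number of assets.

For two or more assets, and for a class of outer marginals containing those of the Bachelier model, we prove that there are none. The proof constructs martingale transports whose segments lie essentially in a Kakeya-type set of small measure. For one asset there are always others, and even the entire Bachelier and Black–Scholes surfaces are redundant. In particular, every martingale coupling of two marginals of $d$-dimensional Brownian motion extends to a martingale with all Brownian marginals if and only if $d=1$.

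## 1 Introduction

We consider $d$ underlying securities $S=(S_t)_{t\ge0}$ and a derivative paying $c(S_{t_1},S_{t_3})$. Suppose that option quotes reveal the laws $\mu_1$ and $\mu_3$ of $S_{t_1}$ and $S_{t_3}$. Martingale optimal transport (MOT) [2] then bounds the price by the extreme expectations of $c$ over all martingales with these marginals. For $d=1$, Sester [17] studied when the bounds tighten if the law $\mu_2$ at a date $t_2\in(t_1,t_3)$ is prescribed as well. For a fixed payoff, he characterized the marginals that give no improvement and showed that they form a closed convex set.

One of his examples does not depend on the payoff: a linear interpolation $\mu_2=(1-\lambda)\mu_1+\lambda\mu_3$ never improves a bound [17, Section 3.1.2]. Indeed, any model can be fitted to it by letting an independent coin decide whether the whole move happens before or after $t_2$. This suggests the question of the present paper.

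*Is linear interpolation the only way for an intermediate marginal to be useless for every payoff?*

The closest work besides [17] is that of Sorokin [18], who reverses the quantifiers. On the line, he determines the couplings that are compatible with every intermediate marginal, whereas we look for the marginals that are compatible with every coupling. Nutz, Stebegg and Tan [14] treat the multiperiod problem for Spence–Mirrlees payoffs. Martingales with Brownian or Black–Scholes marginals are constructed, among other places, in [1], [5] and [9], but without prescribing joint laws. Brückerhoff and Juillet [6] show that stability of MOT also distinguishes $d=1$ from $d\ge2$. Nikodym sets appear in MOT in [8], as an obstruction to absolutely continuous disintegration. To our knowledge, the question above has not been studied.

We give two answers.

1. **For $d\ge2$ the answer is yes** (Theorem 2.4), for a class of outer marginals that includes the Gaussian ones of the Bachelier model. No regularity of $\mu_2$ is assumed. This is a converse to Sester's observation.
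2. **For $d=1$ the answer is no** whenever $\mu_1\ne\mu_3$ (Theorem 2.6). Moreover, on a Bachelier or Black–Scholes surface, all other maturities together improve no bound for any discretely monitored payoff (Corollary 2.7).

Section 2 contains the setting and the main results, and Section 3 gives examples. The proofs are collected in Section 4.

## 2 Setting and Main Results

### 2.1 Setting

Let $\mathcal P_1(\mathbb R^d)$ be the set of probability measures with finite first moment, equipped with the Wasserstein distance $W_1$. We write $\mu(f)=\int f\,d\mu$, and we denote the total variation norm by $\|\cdot\|$ and the convex order by $\preceq$. Let $\mathcal M(\mu_1,\dots,\mu_n)$ be the set of laws of martingales with marginals $\mu_1,\dots,\mu_n$. By Strassen's theorem [19], it is non-empty exactly when the marginals increase in convex order.

Fix $\mu_1\preceq\mu_2\preceq\mu_3$ in $\mathcal P_1(\mathbb R^d)$, and let $\pi:\mathcal M(\mu_1,\mu_2,\mu_3)\to\mathcal M(\mu_1,\mu_3)$ be the projection that forgets the middle date.

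**Definition 2.1.** The marginal $\mu_2$ is *redundant* if, for all continuous $c$ of at most linear growth,
$$
\inf_{\mathbb Q\in\mathcal M(\mu_1,\mu_2,\mu_3)}\mathbb E_{\mathbb Q}[c(S_{t_1},S_{t_3})]=\inf_{\mathbb Q\in\mathcal M(\mu_1,\mu_3)}\mathbb E_{\mathbb Q}[c(S_{t_1},S_{t_3})].
$$

Replacing $c$ by $-c$ covers the upper bounds.

**Lemma 2.2.** *The marginal $\mu_2$ is redundant if and only if $\pi$ is surjective. Otherwise it strictly improves the lower bound of some bounded continuous payoff.*

### 2.2 A Characterization of Redundant Marginals for Several Assets

A *binomial step* is an element $\omega=(p,q,a)$ of
$$
\mathcal T=\{(p,q,a)\in\mathbb R^d\times\mathbb R^d\times(0,1):p\ne q\}.
$$
It starts at $x=(1-a)p+aq$ and ends with law $\rho_\omega=(1-a)\delta_p+a\delta_q$. For a finite measure $n$ on $\mathcal T$, put
$$
n^-=\int\delta_x\,n(d\omega),\qquad n^+=\int\rho_\omega\,n(d\omega).
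$$
Finally, set $\alpha=(\mu_1-\mu_3)_+$, $\beta=(\mu_3-\mu_1)_+$ and $\gamma=\mu_1\wedge\mu_3$.

**Assumption 2.3.** The measures $\mu_1$ and $\mu_3$ have Lebesgue densities that differ almost everywhere. Moreover, there is a measure $m$ on $\mathcal T$ such that

- (i) $m^-=\alpha$ and $m^+=\beta$;
- (ii) every bounded Borel function $g$ with $\rho_\omega(g)=g(x)$ for $m$-a.e. $\omega$ is Lebesgue-a.e. constant.

Condition (i) says that the mass which has to move can do so by binomial steps, and (ii) is an irreducibility condition. The assumption is invariant under affine bijections. We verify it for Gaussian and other marginals in Section 3.2.

**Theorem 2.4.** *Let $d\ge2$ and let Assumption 2.3 hold. Then the following are equivalent.*

- *(i) The marginal $\mu_2$ is redundant.*
- *(ii) Every $\mathbb Q\in\mathcal M(\mu_1,\mu_3)$ is the projection of an element of $\mathcal M(\mu_1,\mu_2,\mu_3)$.*
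- *(iii) We have $\mu_2=(1-\lambda)\mu_1+\lambda\mu_3$ for some $\lambda\in[0,1]$.*

The mechanism is as follows. A martingale that starts at $x$ and ends in $\{p,q\}$ never leaves the segment $[p,q]$. For $d\ge2$ we can tilt the segments so that the outer marginals barely change, while outside small neighbourhoods of $p,x,q$ all segments lie in one set of small $\mu_2$-measure. At time $t_2$ most paths must then be near $p$, $x$ or $q$, so they move in essentially one jump. A second perturbation shows that the probability of having jumped is the same everywhere.

**Remark 2.5.** Some assumption is needed. If $\mu_3$ is carried by the vertices of a simplex, then $\mathcal M(\mu_1,\mu_3)$ is a singleton and every $\mu_2$ is redundant. Multivariate lognormal marginals are not covered by Assumption 2.3. The improved payoff is obtained by separation, and we give no estimate of the size of the improvement.

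### 2.3 Financial Markets with a Single Asset

Let $d=1$, let $I$ be a closed interval carrying $\mu_3$, and let $C_i(K)=\int(z-K)^+\mu_i(dz)$ be the call prices.

**Theorem 2.6.** *Suppose that for a dense set of strikes $K_0\in I$ there are $\lambda\in[0,1]$ and an affine function $\ell$, non-negative on $I$, such that*
$$
C_2\ge(1-\lambda)C_1+\lambda C_3-\ell\quad\text{on }I,\qquad\text{with equality at }K_0.\tag{2.1}
$$
*Then $\mu_2$ is redundant. More generally, let $V$ be a random vector and let $Y\sim\mu_3$ satisfy $\mathbb E[Y|V]\sim\mu_1$. Then, on an extension of the probability space, there is $Z\sim\mu_2$ with $\mathbb E[Y|V,Z]=Z$.*

Linear interpolation is the case $\ell=0$. We do not claim that (2.1) is necessary.

**Corollary 2.7.** *Let $\nu_t$ be the law of $\sqrt t\,G$ (Bachelier) or of $\exp(\sqrt t\,G-t/2)$ (Black–Scholes), where $G$ is standard normal. Let $0<t_1<\dots<t_n$ and $\mathbb Q\in\mathcal M(\nu_{t_1},\dots,\nu_{t_n})$. Then there is a càdlàg martingale $S$ with*
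$$
S_t\sim\nu_t\quad\text{for all }t\ge0,\qquad(S_{t_1},\dots,S_{t_n})\sim\mathbb Q .
$$

## 3 Examples

### 3.1 Examples for the Exclusion of Improvement

**Example 3.1 (Arbitrary marginals on the line).** Let $\mu_1\ne\mu_3$ and $0<b<\max(C_3-C_1)$. Then $C_2=\max(C_1,C_3-b)$ is a call price function. It satisfies (2.1) with $(\lambda,\ell)=(0,0)$ or $(1,b)$ at each strike. It is not a linear interpolation, because $(C_3-C_1-b)^+$ is not proportional to $C_3-C_1$. So the conclusion of Theorem 2.4 fails for every pair $\mu_1\neq\mu_3$ on the line.

**Example 3.2 (Forward start straddle).** The two-marginal bounds of Hobson and Neuberger [11] and of Hobson and Klimmek [10] for $|S_{t_3}-S_{t_1}|$ remain sharp if calls of *all* maturities trade at Black–Scholes prices. This follows by applying Corollary 2.7 to the optimal couplings.

### 3.2 Examples for Improvement

**Example 3.3 (Rotation-invariant marginals).** Suppose that $\mu_1$ and $\mu_3$ have rotation-invariant densities. Suppose also that the density of $\mu_1$ is strictly larger inside a centred ball $D$ and strictly smaller outside it. We check Assumption 2.3.

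Choose independently a point $x$ according to $\alpha$, a uniform unit vector $e$, and a radius $r$ distributed as $|z|$ under the normalized measure $\beta$. Let $p,q$ be the intersections of the line $x+\mathbb Re$ with the centred sphere of radius $r$. This defines $m$ with $m^-=\alpha$. The measure $m^+$ is rotation-invariant and has the same radial part as $\beta$, so $m^+=\beta$.

Let $g$ be as in (ii). For almost every line meeting $D$ and almost every $r$, the function $g$ agrees a.e. on the chord in $D$ with the affine interpolation of $g(p)$ and $g(q)$. Hence $\partial_e^2g=0$ in $D$, in the sense of distributions, for almost every $e$. So $g$ equals an affine function $\ell$ a.e. in $D$. It follows that $g(p)=\ell(p)$ and $g(q)=\ell(q)$ for $m$-a.e. step. Thus $g=\ell$ a.e. on $\mathbb R^d$, and boundedness makes $g$ constant.

Symmetry only served to write down $m$. The same argument proves (ii) if $D$ is any bounded open convex set and $m$ is equivalent to Lebesgue measure on $\{\omega:x\in D,\ p,q\notin D\}$.

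**Example 3.4 (Multi-asset Bachelier model).** Let $d\ge2$ and $\mu_i=\mathcal N(0,t_i\Sigma)$, with $\Sigma$ positive definite and $0<t_1<t_2<t_3$. After a linear change of coordinates, Example 3.3 applies. The three characteristic functions are linearly independent, so $\mu_2$ is not a mixture of $\mu_1$ and $\mu_3$. Hence *every* intermediate maturity strictly improves some bound, although for $d=1$ all of them together improve none.

## 4 Proofs

### 4.1 Auxiliary Results

Assumption 2.3 is in force in Lemmas 4.1–4.3. We write $B_R$ for the closed centred ball of radius $R$. For a signed measure $\sigma$, let $\|\sigma\|_{BL}$ be the supremum of $\sigma(f)$ over all $1$-Lipschitz $f$ with $|f|\le1$. Recall that the convex order can be tested on convex Lipschitz functions.

The first lemma shows that a small fraction of $\mu_3-\mu_1$ absorbs small errors. Repairing couplings from such a reserve is a familiar device; compare [13].

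**Lemma 4.1.** *For all $R,\varepsilon>0$ there is $\delta>0$ with the following property. If a signed measure $\sigma$ on $B_R$ annihilates affine functions and $\|\sigma\|_{BL}\le\delta$, then*
$$
\sigma(\varphi)\le\varepsilon\,(\mu_3-\mu_1)(\varphi)\qquad\text{for all convex Lipschitz }\varphi .
$$

*Proof.* Subtracting an affine function, we may assume $\varphi\ge\varphi(0)=0$. On $B_R$, both $\varphi$ and its Lipschitz constant are then bounded by $\sup_{B_{R+1}}\varphi$. It therefore suffices to bound this supremum by a constant times
$$
(\mu_3-\mu_1)(\varphi)=\int\big(\rho_\omega(\varphi)-\varphi(x)\big)\,m(d\omega),
$$
where the integrand is non-negative.

If no such constant exists, there are normalized $\varphi_k$ with $\sup_{B_{R+1}}\varphi_k=1$ for which the integrand tends to $0$ for $m$-a.e. $\omega$. For such $\omega$, convexity implies that the difference between $\varphi_k$ and its chord tends to $0$ uniformly on $[p,q]$.

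The set $D=\{\sup_k\varphi_k<\infty\}$ is convex and contains $B_{R+1}$, and its boundary is Lebesgue-null. If one of $p,x,q$ is interior to $D$, then the chords are bounded, so $[p,q]\subset D$. Thus $g=1_D$ satisfies the identity in Assumption 2.3(ii), and therefore $D=\mathbb R^d$.

A subsequence now converges locally uniformly to a convex $\varphi\ge\varphi(0)=0$ with $\sup_{B_{R+1}}\varphi=1$. This limit is affine on $m$-almost every segment, so a subgradient at $x$ is also a subgradient at $p$ and $q$. Since $\varphi$ is a.e. differentiable, Assumption 2.3(ii) applies to each $\arctan(\partial_i\varphi)$. Hence $\varphi$ is affine, so $\varphi=0$, a contradiction. ∎

Write $\bar\rho$ for the mean of $\rho$. A *splitting* is a probability measure $P$ on $\mathcal P_1(\mathbb R^d)$ with
$$
\int\delta_{\bar\rho}\,P(d\rho)=\mu_1,\qquad\int\rho\,P(d\rho)=\mu_3 .
$$
It is a martingale coupling in which the transition law may depend on an additional random label, as in the lifted couplings of [4].

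For bounded continuous $f$, put $\hat f(\rho)=\sup\{\zeta(f):\zeta\preceq\rho\}$. This function is upper semicontinuous. Indeed, if $\rho_k\to\rho$ in $W_1$ and $\zeta_k\preceq\rho_k$, then $(\zeta_k)$ is $W_1$-relatively compact and all its limit points are $\preceq\rho$.

**Lemma 4.2.** *If $\pi$ is surjective, then $\mu_2(f)\le\int\hat f\,dP$ for every splitting $P$ and every bounded continuous $f$.*

*Proof.* Suppose first that $P$ is the image of $\mu_1$ under the transition kernel of some $\mathbb Q\in\mathcal M(\mu_1,\mu_3)$. Under a preimage of $\mathbb Q$ we have $\operatorname{Law}(S_{t_2}|S_{t_1})\preceq\operatorname{Law}(S_{t_3}|S_{t_1})$, which gives the claim. By upper semicontinuity, it remains to show that splittings of this kind are weakly dense.

Let $P$ be any splitting. Fix a finite partition of $\mathbb R^d$, and replace the mass of $\rho$ in each cell by an atom at its barycentre. If the result is not supported in $B_R$, replace it by $\delta_{\bar\rho}$. For a suitable partition and large $R$, the image $P'$ of $P$ is as close to $P$ as we wish. Moreover, $\nu'=\int\rho\,dP'\preceq\mu_3$.

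On $\{\bar\rho\in B_R\}$, regard $P'$ as the joint law of the mean and the recentred measure. The latter lies in the compact space $\mathcal K$ of centred laws on $B_{2R}$. Since $\mu_1$ is atomless, this joint law is a weak limit of measures carried by graphs of maps $B_R\to\mathcal K$. To see this, partition $B_R$ finely and, on each cell, map $\mu_1$ onto the corresponding law on $\mathcal K$.

We obtain kernels $\kappa_k(x)$ with mean $x$, equal to $\delta_x$ outside $B_R$, whose laws under $\mu_1$ tend to $P'$. The signed measures $\int\kappa_k\,d\mu_1-\nu'$ live on $B_{3R}$, annihilate affine functions, and tend to $0$ in $\|\cdot\|_{BL}$. By Lemma 4.1 there are $\varepsilon_k\to0$ with
$$
\int\big((1-\varepsilon_k)\kappa_k(x)+\varepsilon_k\delta_x\big)\,\mu_1(dx)\preceq\mu_3 .
$$
A diagonal argument thus yields martingale kernels $\kappa_k'$ whose laws tend to $P$ and whose terminal laws $\nu'_k$ satisfy $\nu'_k\preceq\mu_3$. In particular, $\nu'_k\to\mu_3$ weakly.

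By Strassen's theorem, choose martingales $(Y_k,Y_k')$ from $\nu'_k$ to $\mu_3$. They are uniformly integrable, and every limit law belongs to $\mathcal M(\mu_3,\mu_3)$, which contains only the identity coupling. Hence $\mathbb E|Y_k-Y_k'|\to0$. Composing $\kappa'_k$ with the kernel of $(Y_k,Y'_k)$ gives elements of $\mathcal M(\mu_1,\mu_3)$ whose splittings tend to $P$. ∎

Now fix $\varepsilon\in(0,\tfrac12)$. Let $m_0$ be the restriction of $m$ to a compact set such that $\|m-m_0\|<\varepsilon$. Let $L$ be an open neighbourhood of this set that is relatively compact in $\mathcal T$. Given $\delta>0$, call a measure $n$ *admissible* if it has compact support in $L$ and
$$
\|n^--m_0^-\|+\|n^+-m_0^+\|<\delta .
$$
From now on, all constants in $O(\varepsilon)$ are absolute.

**Lemma 4.3.** *If $\pi$ is surjective, there is $\delta\in(0,\varepsilon)$ such that all admissible $n$ and all continuous $f$ with $|f|\le1$ satisfy*
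$$
\mu_2(f)\le\gamma(f)+\int\hat f(\rho_\omega)\,n(d\omega)+O(\varepsilon).
$$

*Proof.* Let $k^\pm$ be the density of $n^\pm\wedge m_0^\pm$ with respect to $n^\pm$, and put $\tilde n=k^-(x)k^+(p)k^+(q)\,n$. Then $\tilde n^\pm\le m_0^\pm$ and
$$
\|n-\tilde n\|\le\delta\big/\inf_L\min(a,1-a).
$$
The positive measures $\sigma^\pm=m_0^\pm-\tilde n^\pm$ have equal masses and first moments. They lie in a ball depending only on $L$, and their masses tend to $0$ with $\delta$, uniformly in $n$. For small $\delta$, Lemma 4.1 applied to $\sigma^--\sigma^+$ therefore gives
$$
\varepsilon\mu_1+(1-\varepsilon)\sigma^-\preceq\varepsilon\mu_3+(1-\varepsilon)\sigma^+ .
$$
Let $P''$ be the measure on $\mathcal P_1(\mathbb R^d)$ induced by a martingale coupling of these two measures. Identify a step $\omega$ with $\rho_\omega$, and let $P_\gamma$ be the image of $\gamma$ under $z\mapsto\delta_z$. Then
$$
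P=(1-\varepsilon)\big(P_\gamma+(m-m_0)+\tilde n\big)+P''
$$
is a splitting. If $\delta$ is small, then $\|P-P_\gamma-n\|=O(\varepsilon)$. Now apply Lemma 4.2. ∎

The next lemma supplies the lines. It adapts the digit construction of Kakeya sets due to Sawyer [16] and Wolff [20]; compare also Falconer's sets with prescribed projections [7]. The feature we need is that the density bound in (a) does not depend on $N$.

**Lemma 4.4.** *Let $J\subset[0,1]$ be compact and non-empty, $r\in(0,1)$ and $N\ge2$. There is a random affine function $s\mapsto Z_s$, ranging over a compact set of affine functions and bounded by $3$ on $[-1,2]$, such that*

- *(a) if $\operatorname{dist}(s,J)\ge r$, then $Z_s$ has a density bounded by $e^{1/r}/r$;*
- *(b) if $s\in J$, then the possible values of $Z_s$ form a set of Lebesgue measure at most $3/N$.*

*Proof.* Choose $s_1<\dots<s_k$ in $J$ such that every point of $J$ is within $1/N$ of one of them. Put
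$$
c_1=\frac1N,\qquad c_{j+1}=\frac{c_j}{N\big(1+(s_{j+1}-s_j)/r\big)},\qquad Z_s=\sum_{j=1}^k\xi_jc_j(s-s_j)+rc_kU .
$$
Here the $\xi_j$ are uniform on $\{0,\dots,N-1\}$, the variable $U$ is uniform on $[0,1]$, and all are independent. Since $c_j\le N^{-j}$, we have $|Z_s|\le3$ on $[-1,2]$.

(a) Put $g_j=c_j|s-s_j|$. Since $|s-s_j|\ge r$, we have $g_{j+1}\le g_j/N$, and hence $(N-1)g_i\le g_{i-1}-g_i$. Two digit strings that first differ at place $j$ therefore give sums at distance at least
$$
g_j-(N-1)\sum_{i>j}g_i\ge g_k\ge rc_k .
$$
So $Z_s$ is uniform on $N^k$ non-overlapping intervals of length $rc_k$. Finally,
$$
N^kc_k=\prod_{j<k}\big(1+(s_{j+1}-s_j)/r\big)^{-1}\ge e^{-1/r}.
$$

(b) Choose $j$ with $|s-s_j|\le1/N$, and fix $\xi_1,\dots,\xi_{j-1}$. The $j$-th term, the sum of the later terms, and $rc_kU$ each range over an interval of length at most $c_j$. The total measure is thus at most $3c_jN^{j-1}\le3/N$. ∎

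The last lemma concerns $d=1$. A *call kernel* is a measurable family $(A^v)$ of call price functions of laws on $I$, indexed by the values $v$ of $V$. We write $A=\mathbb E[A^V]$ for its average and assume that this is finite. The proof uses a maximality argument in the spirit of Rost's treatment of Root's embedding [15], together with an observation on convex envelopes from [3].

**Lemma 4.5.** *Let $A^v\le B^v$ be call kernels whose underlying laws have the same mean for each $v$. Let $\ell$ be affine and non-negative on $I$. Then there is a call kernel with $A^v\le E^v\le B^v$ whose average equals $T=\max(A,B-\ell)$ on $I$.*

*Proof.* Any convex function between $A^v$ and $B^v$ is a call price function. Consider all kernels between $A^v$ and $B^v$ whose average is at most $T$ on $I$. This class is non-empty and closed under increasing limits.

Starting from $(A^v)$, choose an increasing sequence in the class as follows: the $k$-th term maximizes $\int E(K)e^{-K^2}dK$ up to $1/k$ among the members lying above its predecessor. The limit $(E^v)$ is maximal, in the sense that every larger member has the same average.

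Since $A=B$ at the finite endpoints of $I$, the set $O=\{K\in I:E(K)<T(K)\}$ is open. We claim that $R=B-E$ is convex on every compact interval $[k_0,k_1]\subset O$.

Put $R^v=B^v-E^v\ge0$. Let $\check R^v$ be the convex envelope of $R^v|_{[k_0,k_1]}$ on this interval, and let it equal $R^v$ elsewhere. The continuous function $B^v-\check R^v$ lies between $E^v$ and $B^v$. Where it exceeds $E^v$, the envelope is locally affine, so the function is locally convex. At all other points it touches the convex function $E^v$ from above. It therefore has a local supporting line everywhere, and so it is convex.

For small $\eta>0$, the kernel $E^v+\eta(R^v-\check R^v)$ belongs to our class, because $T-E$ is bounded away from $0$ on $[k_0,k_1]$. Maximality gives $R^V=\check R^V$ almost surely, which proves the claim.

Thus $R-\ell$ is convex on each component of $O$. At a finite end of the component we have $E=T\ge B-\ell$, so $R-\ell\le0$. At an infinite end, $R\to0$ and $\ell\ge0$. Hence $R\le\ell$ on the whole component. Together with $E\ge A$, this gives $E\ge T$ there, so $O$ is empty. ∎

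### 4.2 Proofs of the Main Results

**Proof of Lemma 2.2.** Surjectivity clearly implies redundancy. The set $\mathcal M(\mu_1,\mu_2,\mu_3)$ is convex and weakly compact, hence so is its image under $\pi$. A coupling outside this image is strictly separated from it by a bounded continuous function. ∎

The following proposition is the only place where $d\ge2$ is used. It strengthens Lemma 4.3 by allowing each step only two choices at time $t_2$: not to have started, or to have finished.

**Proposition 4.6.** *Let $d\ge2$, let Assumption 2.3 hold, let $\pi$ be surjective, and take $\delta$ from Lemma 4.3. Then all admissible $n$ and all Borel $f$ with $|f|\le1$ satisfy*
$$
\mu_2(f)\le\gamma(f)+\int F\,dn+O(\varepsilon),\qquad F(\omega)=\max\{f(x),\rho_\omega(f)\}.\tag{4.1}
$$

*Proof.* By approximation in $L^1(\mu_2+\gamma+n^-+n^+)$, we may assume that $f$ is continuous. We construct an admissible $n'$ by moving the steps of $n$ so little that $\int F\,dn'\le\int F\,dn+\varepsilon$. The parameters below are chosen in the order $b,r,M,N$.

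*Step 1: Smoothing.* For $b\in(0,1)$, let $n_b$ be obtained from $n$ by translating each step by an independent vector uniform on $B_b$. Convolution contracts total variation, and $m_0^\pm$ are absolutely continuous. Hence
$$
\|n_b^\pm-m_0^\pm\|\le\|n^\pm-m_0^\pm\|+o(1)\qquad(b\to0).\tag{4.2}
$$
Moreover, suppose that $\tilde n$ arises from $n$ by moving each step within $L$, possibly at random, by at most $h$. Then
$$
\|\tilde n_b^\pm-n_b^\pm\|\le C_L\,h/b .\tag{4.3}
$$
Fix a small $b$ for which $n_b$ is admissible. By (4.3), we may replace $n$ by a nearby finitely supported measure $\sum_iw_i\delta_{\omega_i}$ while keeping $n_b$ admissible.

*Step 2: Replacing each step by a bundle.* Let $\omega_i=(p,q,a)$, and let $e_2,\dots,e_d$ be orthonormal and orthogonal to $q-p$. For small $r$, apply Lemma 4.4 to
$$
J=\{s\in[0,1]:\operatorname{dist}(s,\{0,a,1\})\ge2r\},
$$
and define the random line
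$$
\Lambda(s)=p+s(q-p)+r\,(Z_se_2+U_3e_3+\dots+U_de_d).
$$
Here the $U_j$ are independent and uniform on $[0,1]$. With a further independent variable $\tau$ uniform on $[-r,r]$, consider the step $(\Lambda(\tau),\Lambda(1+\tau),a)$. It starts at $\Lambda(a+\tau)$.

Let $\Gamma_i$ be the law of this step, and let $E_i$ be the compact set of all possible values of $\Lambda(s)$ with $s\in J$. We have the following properties.

1. The random step is within $O(r)$ of $\omega_i$, uniformly in $N$.
2. By Lemma 4.4(a), the measures $\Gamma_i^\pm$ have densities bounded by a constant $H$ that does not depend on $N$.
3. By Lemma 4.4(b) and Fubini's theorem, $E_i$ has volume at most $3|q-p|r^{d-1}/N$.
4. Every point of the random segment outside $E_i$ is within $O(r)$ of its starting point or of one of its endpoints, uniformly in $N$.

Put $\tilde n=\sum_iw_i\Gamma_i$. By property 1 and (4.3), for small $r$ the measure $\tilde n_b$ is admissible, with a margin independent of $N$.

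*Step 3: Finitely many translates suffice.* Let $u_1,\dots,u_M$ be independent and uniform on $B_b$. Let $n'$ be the average of the translates of $\tilde n$ by the $u_l$, and put $E=\bigcup_{i,l}(E_i+u_l)$.

The densities of $n'^\pm$ are averages of $M$ i.i.d. functions whose means are the densities of $\tilde n_b^\pm$. These functions are supported in a fixed ball, and by property 2 they are bounded independently of $N$. Computing variances and applying the Cauchy–Schwarz inequality gives
$$
\mathbb E\,\|n'^\pm-\tilde n_b^\pm\|\le C M^{-1/2},
$$
with $C$ independent of $M$ and $N$. On the other hand, Fubini's theorem and property 3 give
$$
\mathbb E\,\mu_2(E)\le M\sum_i\frac{\operatorname{vol}(E_i)}{\operatorname{vol}(B_b)}\le C'\,\frac MN .
$$
Choose first $M$ and then $N$ large. Then for some realization $n'$ is admissible and $\mu_2(E)<\varepsilon$.

*Step 4: Penalizing $E$.* Since $E$ is compact, there is a continuous $f'$ with
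$$
-1\le f'\le f,\qquad f'=-1\ \text{on }E,\qquad\mu_2(f')\ge\mu_2(f)-4\varepsilon .
$$
For a step $\omega$ of $n'$, let $\psi$ be the least concave function on $[p,q]$ that dominates $f$ at $p$, $x$ and $q$. Then $\psi\ge-1$ and $\psi(x)=F(\omega)$, and $\psi$ has a Lipschitz constant depending only on $L$.

By property 4, we have $f'\le\psi+\varepsilon$ on $[p,q]$, provided $r$ was chosen small in terms of $f$ and $L$. Every $\zeta\preceq\rho_\omega$ lives on $[p,q]$ and has mean $x$. Jensen's inequality therefore gives $\widehat{f'}(\rho_\omega)\le F(\omega)+\varepsilon$. Applying Lemma 4.3 to $n'$ and $f'$ proves (4.1). ∎

**Proof of Theorem 2.4.** The equivalence of (i) and (ii) is Lemma 2.2. If (iii) holds, let an independent coin choose $S_{t_2}=S_{t_3}$ with probability $\lambda$ and $S_{t_2}=S_{t_1}$ otherwise. This proves (ii). It remains to show that (ii) implies (iii).

*Step 1: The form of $\mu_2$.* Take $n=m_0$ in (4.1), and let $\varepsilon\to0$. The choices $f=-1_A$ and $f=1_A$ give $\gamma\le\mu_2\le\gamma+\alpha+\beta$. Hence
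$$
\mu_2=\mu_1+\theta\,(\beta-\alpha)
$$
for a Borel function $\theta:\mathbb R^d\to[0,1]$. We will show that
$$
\int G\,dm=0,\qquad G(\omega)=\chi(\omega)\big(\rho_\omega(\theta)-\theta(x)\big),\tag{4.4}
$$
for every continuous $\chi:\mathcal T\to[\frac13,\frac23]$. Such functions span all bounded continuous functions, so (4.4) implies $\rho_\omega(\theta)=\theta(x)$ for $m$-a.e. $\omega$. By Assumption 2.3(ii), $\theta$ is then constant, which is (iii).

*Step 2: Regularization.* Fix $\chi$ and $\varepsilon$. Let $D^-,D^+$ be a Borel partition of $\mathbb R^d$ carrying $\alpha$ and $\beta$, respectively.

Perturb each step of $m_0$ by an independent uniform vector in the ball of radius $b^2$ of $\mathbb R^{2d+1}$. Then translate it by a uniform vector in $B_b$. As $b\to0$, the resulting measures converge weakly to $m_0$. By (4.2) and (4.3), their initial and terminal measures converge to $m_0^\pm$ in total variation.

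Both convergences persist if we discard all steps except those with $x\in D^-$ and $p,q\in D^+$, since the discarded mass tends to $0$. Approximating $\theta$ in $L^1(\alpha+\beta)$ by continuous functions shows that the integrals of $G$ converge as well. We thus obtain an admissible $n$, absolutely continuous on $\mathcal T$, such that $n^\pm$ is carried by $D^\pm$ and
$$
\int G\,dn=\int G\,dm+O(\varepsilon).\tag{4.5}
$$

*Step 3: Separating two families of steps.* Put $n_1=\chi n$ and $n_2=(1-\chi)n$. Define $\kappa_1:\mathbb R^d\to[\frac13,\frac23]$ to be a version of $dn_1^\pm/dn^\pm$ on $D^\pm$, and put $\kappa_2=1-\kappa_1$. Write $z^1$ for the first coordinate of $z$, and $\operatorname{frac}$ for the fractional part. For $k\in\mathbb N$, let
$$
A_1=\{z:\operatorname{frac}(kz^1)<\kappa_1(z)\},\qquad A_2=\mathbb R^d\setminus A_1,\qquad h_i=1_{A_i}/\kappa_i\le3,
$$
and define
$$
n_{(k)}=\sum_{i=1,2}h_i(p)\,h_i(x)\,h_i(q)\,n_i .
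$$
For $n_{(k)}$-a.e. step, the points $p,x,q$ lie all in $A_1$ or all in $A_2$. We claim that $\|n_{(k)}^\pm-n^\pm\|\to0$ as $k\to\infty$.

We use the following consequence of the Riemann–Lebesgue lemma. If a random vector $X$ in $\mathbb R^j$ has a density and $X'$ is any random vector, then $(\operatorname{frac}(kX),X')$ converges in law to $(U,X')$, where $U$ is uniform on $[0,1]^j$ and independent of $X'$.

Take any finite absolutely continuous measure on $\mathcal T$, and condition on one of the three points $p,x,q$. The first coordinates of the other two then have a joint density. Indeed, the map sending $\omega$ to the chosen point and these two coordinates is a submersion on $\{p^1\ne q^1\}$. Hence the conditional expectation of the product of $h_i$ at the other two points tends to $1$ almost everywhere, and it is bounded by $9$.

Apply this to $n_i$ given $x$, to $(1-a)n_i$ given $p$, and to $an_i$ given $q$. We obtain, in total variation,
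$$
n_{(k)}^\pm=h_1n_1^\pm+h_2n_2^\pm+o(1)=n^\pm+o(1),
$$
as claimed. In particular, $n_{(k)}$ is admissible for large $k$.

*Step 4: Conclusion.* Apply (4.1) to $n_{(k)}$ with $f=\pm1_{A_1}$. In both cases $F(\omega)=f(x)$ almost everywhere, so
$$
\mu_2(A_1)=\gamma(A_1)+n_{(k)}^-(A_1)+O(\varepsilon)=\mu_1(A_1)+O(\varepsilon).
$$
By Step 1, this says that $\int_{A_1}\theta\,d(\beta-\alpha)=O(\varepsilon)$. Since $n$ is admissible, it follows that
$$
\int_{A_1}\theta\,d(n^+-n^-)=O(\varepsilon).
$$
As $k\to\infty$, the same equidistribution fact shows that the left-hand side tends to
$$
\int\theta\kappa_1\,d(n^+-n^-)=\int\theta\,d(n_1^+-n_1^-)=\int G\,dn .
$$
Together with (4.5), this gives $\int G\,dm=O(\varepsilon)$. Letting $\varepsilon\to0$ proves (4.4). ∎

**Proof of Theorem 2.6.** Let $B_0^v$ and $B_1^v$ be the call price functions of $\delta_{\mathbb E[Y|V=v]}$ and $\operatorname{Law}(Y|V=v)$. The kernels
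$$
B_\lambda^v=(1-\lambda)B_0^v+\lambda B_1^v
$$
increase with $\lambda$ and have averages $(1-\lambda)C_1+\lambda C_3$.

Take a dense sequence of strikes with pairs $(\lambda_j,\ell_j)$ as in (2.1). Fix $k$, and order the first $k$ pairs so that $\lambda_1\le\dots\le\lambda_k$. Starting from $E_0^v=B_0^v$, apply Lemma 4.5 successively to $E_{j-1}^v\le B_{\lambda_j}^v$ and $\ell_j$. This gives a kernel $E_k^v$ between $B_0^v$ and $B_1^v$ whose average on $I$ is
$$
\max\Big\{C_1,\ \max_{j\le k}\big((1-\lambda_j)C_1+\lambda_jC_3-\ell_j\big)\Big\}.
$$
These averages are $1$-Lipschitz and equal $C_2$ at the first $k$ strikes. Hence they converge to $C_2$.

Two probability kernels that are pointwise in convex order admit a measurable family of martingale couplings [12, Theorem 1.3]. We thus obtain variables $Z_k$ with $\mathbb E[Y|V,Z_k]=Z_k$ whose laws tend to $\mu_2$. The triples $(V,Z_k,Y)$ are tight, and the $Z_k$ are uniformly integrable. So the identities
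$$
\mathbb E[h(V,Z_k)(Y-Z_k)]=0,\qquad h\text{ bounded and continuous},
$$
pass to a limit law, which provides $Z$. The choice $V=S_{t_1}$ shows that $\pi$ is surjective. ∎

**Proof of Corollary 2.7.** We first verify (2.1) for $\mu_i=\nu_{t_i}$, where $0\le t_1<t_2<t_3$ are arbitrary. In the Bachelier case, put
$$
I=\mathbb R,\qquad k=K,\qquad\ell_0=1,\qquad\vartheta=0.
$$
In the Black–Scholes case, put
$$
I=[0,\infty),\qquad k=\log K,\qquad\ell_0=1+K,\qquad\vartheta=\tfrac12 .
$$
In both cases the call price $C(t,K)$ of $\nu_t$ satisfies
$$
H(t,k):=\frac{\partial_tC(t,K)}{\ell_0(K)}=c(t)\,\frac{e^{-k^2/(2t)}}{\cosh(\vartheta k)}
$$
with some $c(t)>0$. For $k>0$, put
$$
\Phi=-\partial_kH=k\,\big(1/t+\tau(k)\big)H>0,\qquad\tau(k)=\vartheta\tanh(\vartheta k)/k .
$$
With $y=1/t$, we have
$$
\partial_k\partial_y\log\Phi=-k-\frac{\tau'(k)}{(y+\tau(k))^2}\le0 .
$$
The inequality is clear for $\vartheta=0$. For $\vartheta=\frac12$ it follows from
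$$
-\frac{\tau'}{\tau^2}=\Big(\frac1\tau\Big)'=\frac{2(\sinh k-k)}{\cosh k-1}\le k,
$$
where the last inequality holds term by term in the power series.

Thus $\Phi(t',k)/\Phi(t,k)$ is non-decreasing in $k>0$ whenever $t<t'$. Consequently,
$$
\lambda(k)=\int_{t_1}^{t_2}\Phi(t,k)\,dt\Big/\int_{t_1}^{t_3}\Phi(t,k)\,dt\in[0,1]
$$
is non-increasing. Fix $k_0>0$, put $\lambda_0=\lambda(k_0)$, and consider
$$
g(k)=\frac{(1-\lambda_0)C_1+\lambda_0C_3-C_2}{\ell_0}.
$$
This function is even and vanishes at infinity. For $k>0$ its derivative is $(\lambda(k)-\lambda_0)\int_{t_1}^{t_3}\Phi\,dt$. Hence it attains its maximum at $\pm k_0$, and $g(k_0)\ge0$. This is (2.1) with $\lambda=\lambda_0$ and $\ell=g(k_0)\ell_0$, at the strikes corresponding to $\pm k_0$.

Now start from $\mathbb Q$, add the deterministic value at time $0$, and continue to the dates $t_n+1,t_n+2,\dots$ by Strassen's theorem. A new date between two consecutive existing dates can be inserted by Theorem 2.6. Take $V$ to be the entire past up to the earlier date and $Y$ to be the value at the later date. Draw $Z$ given $(V,Y)$, conditionally independently of all subsequent values. The enlarged sequence is again a martingale, and the joint law at the old dates is unchanged.

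Insert all remaining positive rational dates one at a time. Kolmogorov's extension theorem yields a martingale on a countable dense set of dates. It is $L^2$-continuous, because $t\mapsto\int z^2\,\nu_t(dz)$ is continuous. Its right limits define the required càdlàg martingale. ∎
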